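# Recombining Covariate Transitions for Horizon-Free Estimation of Longitudinal Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many units a longitudinal randomized experiment needs when its covariate transition model is correct. Each of $T$ periods has its own $d$-dimensional Gaussian kernel, with unknown covariance and a mean that is linear in known features of the whole history. Consider any trajectory outcome in $[0,1]$ with small mean $\mu$. Given the baseline distribution, the minimax sample size for relative error $\epsilon$ has order
$$\frac{\kappa\log(1/\mu)+\log^2(1/\mu)}{\epsilon^2}+\kappa\log T,$$
where $\kappa$ bounds the leverage of the features. The dimension does not appear, and no stability or smoothness is assumed. By comparison, regression adjustment can need $1/\mu$ units, and simulation from the fitted kernels can need $\sqrt T$. Our estimator simulates trajectories from unit-norm linear combinations of observed transitions. We also prove an efficient linear expansion with a remainder bound free of $T$ and $d$. It applies even when every fitted kernel is singular with respect to the true one.

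## 1. Introduction

Longitudinal experiments record how each unit's covariates evolve after assignment. Chihara et al. (2026) use these records by fitting a transition kernel for every period and integrating an outcome model forward. Their estimator attains the efficiency bound of the model with unrestricted kernels. Their analysis fixes the horizon and requires the kernels to be learned in total variation.

In a two-arm test, however, their correction term telescopes, and the kernels serve only to construct a baseline adjustment (Section 4.1). This protects against a wrong transition model, but it also discards most of what a correct one could tell us. An event of probability $\mu$ that is not predictable at baseline, such as an unusually long inactive spell, still takes about $1/\mu$ units to measure.

How many units are needed if the transition model is correct? With $k$ features, period-specific Gaussian kernels have order $Td(k+d)$ parameters, which can far exceed the number of units. Their errors pass through $T$ nonlinear and possibly chaotic steps, and then into a discontinuous outcome. One would expect a cost polynomial in $T$ and $d$.

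We show that, apart from an additive $\log T$ term, $T$ transitions in dimension $d$ cost no more than one scalar transition. We build a simulator whose output has exactly the true law when averaged over the data, provided the observed features are well conditioned. Its error is then governed by the dependence between two simulated trajectories. Hypercontractivity controls this dependence without loss from one period to the next.

**Contributions.** (i) We give a tuning-free estimator with a finite-sample error bound for every bounded trajectory outcome. (ii) We derive its efficient linear expansion and asymptotic normality, allowing arbitrary dimension and very long horizons. (iii) We prove that each term of the sample size is necessary. (iv) We show that polynomial dependence on the horizon returns for ordinary forward simulation, and for every estimator if linearity in the parameters is dropped.

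**Outline.** Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 constructs the estimator, Section 5 analyzes it, and Section 6 gives lower bounds. Section 7 concludes. Proofs are in the appendix.

## 2. Related Work

**Longitudinal treatment effects.** Forward simulation from fitted kernels is the parametric g-formula (Robins, 1986). Efficient estimators at a fixed horizon include those of Kallus and Uehara (2020) and Chihara et al. (2026). For finite-state processes with additive rewards, Yin and Wang (2020) attain the Cramér–Rao bound with a finite-sample guarantee that requires a sample size linear in the horizon. From them and from Xie et al. (2019) we borrow the device of a fictitious estimator, which uses the true kernel whenever the data are deficient.

**Learning transition models.** Gaussian dynamics that are linear in known features were studied for control by Kakade et al. (2020). The horizon-free likelihood analyses of Foster et al. (2024) and Wang et al. (2024) pay for the log-size of the model class, which here has order $Td(k+d)$. Duan and Wang (2020) avoid learning the kernel by assuming that value functions are linear in the features. Our conditional expectations need not be. Rare-event simulation (Asmussen and Glynn, 2007) saves draws from a known model, whereas we save observed units.

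**Unbiased estimation and hypercontractivity.** Our one-period kernel is a sampling form of the classical unbiased estimator of a normal distribution (Kolmogorov, 1950; Ghurye and Olkin, 1969; for regression, O'Reilly, 1975). Orthogonal recombination of Gaussian observations also underlies the work of Dharamshi et al. (2024). Kuntz et al. (2022) recombine samples across independent coordinates. Our Hermite estimates are variants of the level-$k$ inequalities, and our induction follows the two-function proof of hypercontractivity (O'Donnell, 2014).

What is new is the analysis of these kernels composed along dependent, nonlinear trajectories. We know of no earlier guarantee for arbitrary trajectory events in this model that avoids polynomial dependence on both $1/\mu$ and the number of parameters.

## 3. Problem Definition

Fix a static regime $\bar w=(w_1,\dots,w_T)$, which we suppress from the notation. Let $H_1=X_1$ be the baseline covariate, with arbitrary law $\nu$. Let $H_{\tau+1}=(X_{\tau+1},Y_\tau)\in\mathbb R^d$, and write $\bar H_\tau=(H_1,\dots,H_\tau)$. The law of the trajectory under the regime is $P$.

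Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and $c,C$ are positive absolute constants.

**Assumption 1 (Randomized experiment).** There are $n$ i.i.d. units, with no interference, and assignments are independent of potential trajectories. We condition on the assignments. Units $1,\dots,m$ follow $\bar w$, and their trajectories under $\bar w$ are observed.

**Assumption 2 (Gaussian transitions).** For $\tau\le T$, the kernel $p_\tau$ is given by
$$H_{\tau+1}=\Theta_\tau\phi_\tau(\bar H_\tau)+B_\tau Z_\tau ,$$
where $Z_\tau\sim N(0,I_d)$ is independent of the past. The measurable map $\phi_\tau$ into $\mathbb R^k$ is known. The matrix $\Theta_\tau$ and the invertible matrix $B_\tau$ are unknown and unrelated across periods.

**Assumption 3 (Bounded leverage).** The matrix $M_\tau=\mathbb E[\phi_\tau\phi_\tau^\top]$ is invertible, and $\phi_\tau(h)^\top M_\tau^{-1}\phi_\tau(h)\le\kappa$ for all $\tau$ and $h$.

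Taking expectations gives $k\le\kappa$. For example, indicators of history classes that each have probability at least $1/\kappa$ satisfy Assumption 3. Remark 1 treats unbounded features. The process need not be Markov, stationary or mixing.

### 3.1 Parameters of Interest

Let $Y=F(\bar H_{T+1})$ for a known measurable $F$ with values in $[0,1]$. It may describe one day, a cumulative total, or a duration. Our target is $\mu=\mathbb E Y>0$. Treatment effects are differences of such means across regimes.

Define the iterated conditional expectations $\Gamma_\tau(h)=\mathbb E[Y\mid\bar H_\tau=h]$. Let $\hat\nu$ be the empirical law of all $n$ baseline covariates, and put
$$v=\operatorname{Var}(\Gamma_1(X_1))/n .$$
This variance remains even when all kernels are known. If $\nu$ is known, for instance from a platform's full user base, we set $\hat\nu=\nu$, $n=\infty$ and $v=0$.

## 4. Estimation Method

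### 4.1 Regression Adjustment and Plug-in Simulation

In a two-arm test, every prefix of a regime selects the same units. The correction of Chihara et al. (2026) is then a constant multiple of $\sum_\tau(\hat\Gamma_{\tau+1}-\hat\Gamma_\tau)$ on those units, so their estimator reduces to
$$\frac1m\sum_{i\le m}\{Y_i-\hat\Gamma_1(X_{i,1})\}+\frac1n\sum_{i\le n}\hat\Gamma_1(X_{i,1}).$$
Even with the true $\Gamma_1$, its variance is
$$\mathbb E[\operatorname{Var}(Y\mid X_1)]/m+v. \tag{1}$$
For an event independent of the baseline, this equals $\mu(1-\mu)/m$.

The other standard option is to simulate from the fitted Gaussian kernels. Its small one-period biases accumulate.

**Proposition 1 (Failure of the plug-in).** Let $d=k=1$ and $\phi_\tau\equiv1$, and let the $H_{\tau+1}$ be i.i.d. standard normal. Fit each kernel by the sample mean and variance of $m\ge2$ units, with divisor $m$ or $m-1$. For every fixed $\mu\in(0,1)$, there are events of probability $\mu$ whose plug-in estimates tend to $1$ in probability as $T/m^2\to\infty$.

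### 4.2 Recombination Estimator

Fix $\tau$. Let $\Phi\in\mathbb R^{m\times k}$ have rows $\phi_\tau(\bar H_{i,\tau})^\top$, where $m>k$. For a history $h$, define
$$a(h)=\Phi(\Phi^\top\Phi)^{-1}\phi_\tau(h),\qquad u=a(h)+\sqrt{1-|a(h)|^2}\,\omega ,$$
where $\omega$ is uniform on the unit sphere of $\ker\Phi^\top$. The kernel $\hat p_\tau(\cdot\mid h)$ is the law, given the data, of
$$\sum_{i\le m}u_iH_{i,\tau+1}. \tag{2}$$
The identity $\Phi^\top u=\phi_\tau(h)$ gives (2) the correct mean, and $|u|=1$ gives it the correct noise.

Let $\mathcal F_\tau$ be generated by all baseline covariates and by the histories $\bar H_{i,\tau}$, $i\le m$.

**Lemma 2 (Exactness and correlation).** Suppose that $\Phi$ has rank $k$ and $|a(h)|,|a(h')|\le1$. Draw (2) at $h$ and at $h'$, using independent $\omega,\omega'$. The draws equal $\Theta_\tau\phi_\tau(h)+B_\tau Z$ and $\Theta_\tau\phi_\tau(h')+B_\tau Z'$. Given $(\mathcal F_\tau,\omega,\omega')$, the vectors $Z,Z'$ are jointly Gaussian, each is standard normal, and their cross-covariance is $\rho I_d$, where
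$$\rho=a(h)^\top a(h')+\sqrt{(1-|a(h)|^2)(1-|a(h')|^2)}\;\omega^\top\omega'. \tag{3}$$

### 4.3 Estimation Procedure

**Step 1. Forward simulation.** Draw a baseline from $\hat\nu$. For $\tau=1,\dots,T$, append a draw of (2) at the current simulated history, using a fresh $\omega$. If $\Phi$ is rank deficient or $|a(h)|>1$, stop and record outcome zero.

**Step 2. Integration.** The estimator $\hat\mu$ is the mean of $F$ under this simulation, given the data.

Approximating $\hat\mu$ by $S$ simulated trajectories adds conditional variance at most $\hat\mu/S$. Rare outcomes therefore require many draws, but the draws require no further units.

## 5. Error Bounds and Asymptotic Distribution

Define
$$L=\log\frac e\mu,\qquad \delta=\frac{L(\kappa+L)}m,\qquad \sigma^2=\delta\mu^2+v,\qquad \beta=Tk\,e^{-m/(8\kappa)} .$$

**Theorem 3 (Error bound).** Suppose that Assumptions 1–3 hold and $\delta\le c$. There are an event $\Omega$ of probability at least $1-\beta$ and a random variable $\tilde\mu$, equal to $\hat\mu$ on $\Omega$, such that
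$$\mathbb E\tilde\mu=\mu,\qquad \operatorname{Var}(\tilde\mu)\le C\sigma^2 .$$
In particular, $\Pr(|\hat\mu-\mu|>x\sigma)\le Cx^{-2}+\beta$ for all $x>0$.

The horizon enters only through $\beta$, so it may be exponential in $m/\kappa$. When $d>m$, every $\hat p_\tau$ is supported on a proper subspace and has total variation error one. The theorem still applies.

**Remark 1 (Unbounded features).** Assumption 3 can be relaxed. Suppose there are matrices $M_\tau\succ0$ for which the sets $\mathcal R_\tau=\{\phi_\tau^\top M_\tau^{-1}\phi_\tau\le\kappa\}$ satisfy $\mathbb E[\phi_\tau\phi_\tau^\top1_{\mathcal R_\tau}]\succeq M_\tau$. Let $\alpha$ be the probability that a trajectory leaves some $\mathcal R_\tau$. Then $\mathbb E[|\hat\mu-\mu|1_\Omega]\le C\sigma+\alpha$.

**Remark 2 (Unassigned regimes).** Suppose the period-$\tau$ kernel depends on the regime only through $w_\tau$. A test with $m$ units in each of two arms can then evaluate any of the $2^T$ regimes, by using in period $\tau$ the arm that received $w_\tau$. Theorem 3 holds with $M_\tau$ computed in that arm. No bound on trajectory density ratios is needed.

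We next identify the leading term of the error. Put
$$A_\tau=\mathbb E[Y\phi_\tau Z_\tau^\top],\qquad D_\tau=\mathbb E[Y(Z_\tau Z_\tau^\top-I)],$$
$$\psi=\sum_{\tau\le T}\Big\{\phi_\tau^\top M_\tau^{-1}A_\tau Z_\tau+\tfrac12\langle D_\tau,Z_\tau Z_\tau^\top-I\rangle\Big\},\qquad V=\mathbb E\psi^2 .$$

**Theorem 4 (Efficient expansion).** Under the conditions of Theorem 3,
$$\hat\mu-\mu=\frac1m\sum_{i\le m}\psi_i+(\hat\nu-\nu)\Gamma_1+R,\qquad \mathbb E[R^21_\Omega]\le CL\delta\,\sigma^2 .$$
The linear part has variance $s^2=V/m+v$. This is the Cramér–Rao bound under Assumption 2, and it never exceeds (1).

**Corollary 5 (Asymptotic normality).** Consider any sequence of experiments satisfying the conditions of Theorem 3, in which $T,d,k,\kappa,F$ and $P$ may all vary. Suppose that $\beta\to0$, $L\delta\sigma^2=o(s^2)$ and $n^{-3}\mathbb E(\Gamma_1-\mu)^4=o(s^4)$. Then
$$(\hat\mu-\mu)/s\rightsquigarrow N(0,1).$$

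For example, if $\nu$ is known and $V\ge c\mu^2$, it suffices that $m\gg L^3(\kappa+L)^2+\kappa\log T$.

Inference does not require estimating $A_\tau$ or $D_\tau$. Split the experiment into a fixed number $J\ge2$ of equal parts, and compute $\hat\mu$ in each. The estimates are i.i.d. and asymptotically normal, so their Student interval has asymptotically exact coverage. For a treatment effect, the expansions of the two arms subtract.

## 6. Optimal Sample Size

Take $\nu$ to be known. Call an estimator *$\epsilon$-accurate* if its error is at most $\epsilon\mu$ with probability at least $0.9$. Let $m^*(\kappa,T,\mu_0,\epsilon)$ be the least $m$ with the following property. For every $d,k,\nu,(\phi_\tau)$ and $F$, some estimator is $\epsilon$-accurate at all parameter values for which Assumption 3 holds and $\mu\ge\mu_0$.

**Theorem 6 (Minimax sample size).** Let $\kappa,T\ge2$, $\epsilon\le1/4$ and $\mu_0\le(10\kappa\log T)^{-2}$. Up to absolute constants,
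$$m^*(\kappa,T,\mu_0,\epsilon)\asymp\frac{\kappa\log(1/\mu_0)+\log^2(1/\mu_0)}{\epsilon^2}+\kappa\log T ,$$
and the recombination estimator attains this order.

The first term comes from one unknown mean and the second from one unknown variance. The third is the cost of observing informative features in every period.

Linearity in the parameters matters. One absolute value, which two ReLU units can represent, changes the answer.

**Proposition 7 (Nonlinear parameters).** Let $X_1\sim\mathrm{Bernoulli}(3\mu_0)$. Given $X_1$, let the $H_{\tau+1}$ be independent, with law $N(\theta_\tau,1)$ if $X_1=0$ and $N(|\theta_\tau|,1)$ if $X_1=1$. Suppose that $T\ge2$ and $m\le c\min\{T/\log^2T,\,1/\mu_0\}$. Then there is an outcome, with $\mu\ge\mu_0$ for every $\theta$, for which no estimator is $\frac14$-accurate at every $\theta$.

## 7. Conclusion

A correct Gaussian transition model reduces the number of units needed for a rare trajectory outcome from order $1/\mu$ to a quadratic polynomial in $\log(1/\mu)$. The gain survives long horizons and arbitrary dimension, provided the simulator is unbiased. The kernels themselves need not be estimated consistently.

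**Limitations.** The results require Gaussian noise, a covariance that does not depend on the history, and correctly specified features. The estimator therefore gives up the robustness of Chihara et al. (2026), whose bound remains the right one for unrestricted kernels. Efficiency requires the nondegeneracy condition of Corollary 5. We make no claim about computational optimality, and we report no numerical experiments.

## Appendix A. Preliminaries

For a function $f$ on $\mathbb R^d$, the symbols $\mathbb Ef$ and $\|f\|_r$ refer to the standard Gaussian measure, and $f_j$ is the Hermite component of degree $j$. We use three standard facts.

- **Mehler's formula.** If jointly Gaussian standard vectors $Z,Z'$ have cross-covariance $\rho I$, then $\mathbb E f(Z)f'(Z')=\sum_j\rho^j\langle f_j,f'_j\rangle$ for $f,f'\in L^2$.
- **Hypercontractivity** (Nelson, 1973). For $x\in[0,1]$, we have $\sum_jx^j\|f_j\|_2^2\le\|f\|_{1+x}^2$.
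- **Matrix Chernoff bound** (Tropp, 2012). Let $\phi_1,\dots,\phi_m\in\mathbb R^k$ be i.i.d., with $|\phi_i|^2\le\kappa$ and $\mathbb E\phi_i\phi_i^\top\succeq I$. Then $m^{-1}\sum_i\phi_i\phi_i^\top\succeq I/2$, except with probability at most $ke^{-m/(8\kappa)}$.

For bounded $f>0$, put $\operatorname{Ent}f=\mathbb E[f\log(f/\mathbb Ef)]$ and $\mathcal E(f)=\mathbb Ef\cdot\operatorname{Ent}f$. For $r\ge1$,
$$\mathcal E(f)\le\operatorname{Var}f,\qquad \|f\|_r^2\ge(\mathbb Ef)^2+2(1-1/r)\,\mathcal E(f). \tag{A.1}$$
To check these, scale so that $\mathbb Ef=1$. The first follows from $\log f\le f-1$. The second follows from Jensen's inequality, $\log\mathbb E[f\cdot f^{r-1}]\ge(r-1)\operatorname{Ent}f$, and $e^y\ge1+y$.

**Lemma A.1 (Hermite tails).** Let $\ell\ge1$ and $0<f\le e^\ell\,\mathbb Ef$. For every integer $i\ge1$ and $x\in[0,1]$,
$$\sum_{j\ge i}x^j\|f_j\|_2^2\le4e^2\,\ell^{i-1}x^ie^{2\ell x}\,\mathcal E(f).$$
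In particular, $\|f_i\|_2^2\le4e^2\ell^{i-1}\mathcal E(f)$.

*Proof.* Scale so that $\mathbb Ef=1$. On $(0,e^\ell]$,
$$y^{1+x}-1-(1+x)(y-1)\le2xe^{\ell x}(y\log y-y+1),$$
because both sides and their first derivatives vanish at $1$, and the second derivatives are ordered. Hence $\mathbb Ef^{1+x}-1\le2xe^{\ell x}\mathcal E(f)$. Also $1\le\mathbb Ef^{1+x}\le e^{\ell x}$. Hypercontractivity gives
$$\sum_{j\ge1}x^j\|f_j\|_2^2\le(\mathbb Ef^{1+x})^2-1\le4xe^{2\ell x}\mathcal E(f).$$
This proves the claim for $x\ge1/\ell$. For $x<1/\ell$ and $j\ge i$, use $x^j\le(\ell x)^i\ell^{-j}$ and apply the last display at $1/\ell$. The final assertion follows by dividing by $x^i$ and letting $x\to0$. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 1

Let $m'$ be the divisor. Averaged over the data, the simulated coordinates are i.i.d. copies of $\sqrt Q\,Z$. Here $Z\sim N(0,1)$ is independent of $Q=1/m+\chi^2_{m-1}/m'$. For $g(x)=x^4-6x^2+3$,
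$$\mathbb Eg(\sqrt QZ)=3\,\mathbb E(Q-1)^2\ge3\operatorname{Var}Q\ge3/m,\qquad \operatorname{Var}g(\sqrt QZ)\le C.$$
Choose $t$ so that the event $\{\sum_\tau g(H_{\tau+1})>t\}$ has true probability $\mu$. Under the true law, the sum has mean $0$ and variance $24T$, so $t\le\sqrt{24T/\mu}$. The simulated sum has mean at least $3T/m\gg\sqrt T$ and variance $O(T)$. By Chebyshev's inequality, the expected plug-in estimate tends to $1$. The estimate is at most $1$, so it converges to $1$ in probability. ∎

### B.2 Proof of Lemma 2

Let $\mathbf Z\in\mathbb R^{m\times d}$ have rows $Z_{i,\tau}^\top$. Its entries are independent standard normals, independent of $(\mathcal F_\tau,\omega,\omega')$. The draw (2) equals $\Theta_\tau\Phi^\top u+B_\tau\mathbf Z^\top u$, and $\Phi^\top u=\phi_\tau(h)$. Both $a(h)$ and $a(h')$ are orthogonal to $\ker\Phi^\top$, so $|u|=|u'|=1$ and $u^\top u'=\rho$. Take $Z=\mathbf Z^\top u$ and $Z'=\mathbf Z^\top u'$. ∎

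### B.3 Proof of Theorem 3

The estimator is invariant under invertible linear changes of the features, so assume $M_\tau=I$. Put
$$\gamma=\delta/L=(\kappa+L)/m,\qquad\lambda=2\kappa/m,\qquad q=m-k,\qquad\eta=\mu^2 .$$
For small $c$, we have $L\lambda\le1$ and $q\ge m/2$. Call $f$ *flat* if $0<f\le e^{2L}\mathbb Ef$. Every function with values in $[\eta,1+\eta]$ is flat.

**Step 1. A fictitious simulator.** Let $\hat M_\tau=\Phi^\top\Phi/m$, $\Omega_\tau=\{\hat M_\tau\succeq I/2\}\in\mathcal F_\tau$, and $\Omega=\bigcap_\tau\Omega_\tau$. The matrix Chernoff bound gives $\Pr(\Omega^c)\le\beta$. On $\Omega_\tau$, we have $|a(h)|^2\le\lambda$ for all $h$.

Let $\tilde p_\tau$ equal $\hat p_\tau$ on $\Omega_\tau$ and $p_\tau$ otherwise. Define the trajectory laws
$$\tilde P=\hat\nu\,\tilde p_1\cdots\tilde p_T,\qquad \bar P=\hat\nu\,p_1\cdots p_T ,$$
and put $\tilde\mu=\tilde PF$. Then $\tilde\mu=\hat\mu$ on $\Omega$.

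Given the data, draw $\xi,\xi'$ independently from $\tilde P$. Let $\mathcal G_\tau$ be generated by $\mathcal F_\tau$ and the simulated histories $\bar\xi_\tau,\bar\xi'_\tau$. The period-$\tau$ noise matrix is independent of $\mathcal G_\tau$. By Lemma 2, given $\mathcal G_\tau$, the next two standardized noises form a mixture of $\rho$-correlated standard Gaussian pairs. Here $\rho$ is given by (3) on $\Omega_\tau$, and is zero otherwise.

In particular, each of $\xi,\xi'$ has law $\bar P$ given $\mathcal F_1$. Thus $\mathbb E[\tilde PG\mid\mathcal F_1]=\bar PG$ for integrable $G$, and $\mathbb E\tilde\mu=\mu$.

**Step 2. Moments of the correlation.** Expectations in this step are conditional on $\mathcal G_\tau$. Write $\rho=\rho_0+t\zeta$, where $|\rho_0|\le\lambda$ and $t\in[0,1]$ are fixed, and $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^q$.

The variable $\zeta$ is symmetric, and its even moments are at most those of $N(0,1/q)$. Therefore
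$$|\mathbb E\rho|\le\lambda,\qquad|\mathbb E\rho^3|\le\lambda^3+3\lambda/q,\qquad\sup_{j\ge1}|\mathbb E\rho^j|\le2\lambda. \tag{B.1}$$
The same comparison gives $\mathbb Ee^{8L|\rho|}\le2e^{8L\lambda+32L^2/q}\le C$. By Cauchy–Schwarz,
$$\mathbb E\big[|\rho|^ie^{4L|\rho|}\big]\le C(\lambda^i+m^{-i/2})\qquad(i=2,4).$$
For flat $f$, apply Lemma A.1 with $\ell=2L$ and $x=|\rho|$. Treating degree one separately from degrees at least two gives
$$\sum_{j\ge1}|\mathbb E\rho^j|\,\|f_j\|_2^2\le C\{\lambda+L(\lambda^2+m^{-1})\}\mathcal E(f)\le C_0\gamma\,\mathcal E(f). \tag{B.2}$$
Treating degree three separately from degrees at least four gives
$$\sum_{j\ge3}|\mathbb E\rho^j|\,\|f_j\|_2^2\le C\{L^2(\lambda^3+\lambda/m)+L^3(\lambda^4+m^{-2})\}\mathcal E(f)\le C\gamma\delta\,\mathcal E(f). \tag{B.3}$$

Define $r$ by $1-1/r=C_0\gamma/2$, which is at most $1/2$ for small $c$. For flat $f,f'$, Mehler's formula, Cauchy–Schwarz, (B.2) and (A.1) give
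$$\mathbb E f(Z)f'(Z')\le\Big(\sum_{j\ge0}|\mathbb E\rho^j|\|f_j\|_2^2\Big)^{1/2}\Big(\sum_{j\ge0}|\mathbb E\rho^j|\|f'_j\|_2^2\Big)^{1/2}\le\|f\|_r\|f'\|_r . \tag{B.4}$$
The constant in (B.4) is exactly one, so the inequality can be iterated without loss.

**Step 3. Iteration.** Let $G$ be any trajectory function with values in $[0,1]$, and define
$$W_\tau(h)=\big(\mathbb E[(G+\eta)^r\mid\bar H_\tau=h]\big)^{1/r}\in[\eta,1+\eta].$$
The function $z\mapsto W_{\tau+1}(h,\Theta_\tau\phi_\tau(h)+B_\tau z)$ is flat, and its $L^r$ norm is $W_\tau(h)$. By (B.4), $W_\tau(\bar\xi_\tau)W_\tau(\bar\xi'_\tau)$ is a supermartingale for $(\mathcal G_\tau)$. Hence
$$\mathbb E[(\tilde PG+\eta)^2\mid\mathcal F_1]\le(\hat\nu W_1)^2\le\{\bar P(G+\eta)^r\}^{2/r}\le(\bar PG+\eta)^2e^{4L(1-1/r)} .$$
The last inequality uses $G+\eta\le e^{2L}(\bar PG+\eta)$. Since $4L(1-1/r)=2C_0\delta$, we obtain
$$\operatorname{Var}(\tilde PG\mid\mathcal F_1)\le C\delta(\bar PG+\eta)^2 . \tag{B.5}$$
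Take $G=F$. The variable $\bar PF=\hat\nu\Gamma_1$ has mean $\mu$ and variance $v$, so $\operatorname{Var}\tilde\mu\le C\delta(\mu^2+v)+v\le C\sigma^2$. ∎

**Proof of Remarks 1 and 2.** For Remark 1, apply the Chernoff bound to $\phi_\tau1_{\mathcal R_\tau}$, and let $\tilde p_\tau$ also use the true kernel outside $\mathcal R_\tau$. Then $\rho=0$ whenever either history is outside, so Steps 2 and 3 are unchanged. On $\Omega$, the two simulators can be coupled until the first exit. Thus $|\hat\mu-\tilde\mu|\le\tilde P(\text{exit})$, and the right side has expectation $\alpha$.

For Remark 2, let $\mathcal F_\tau$ include both arms. The proof uses the observed units only through Lemma 2 and the Chernoff bound, and both apply period by period. ∎

### B.4 Proof of Theorem 4

We keep the notation of B.3.

**Step 1. A vector form of (B.5).** Work conditionally on $\mathcal F_1$. For square-integrable $G$, put $G_\tau(h)=\mathbb E[G\mid\bar H_\tau=h]$. By Mehler's formula and (B.1), the conditional covariance of the increments of $G_\tau(\bar\xi_\tau)$ and $G_\tau(\bar\xi'_\tau)$ is at most $\lambda$ times the sum of their conditional variances. Summing over $\tau$ yields
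$$\operatorname{Var}(\tilde PG\mid\mathcal F_1)\le2\lambda\,\bar PG^2 . \tag{B.6}$$

We claim that, for every trajectory function $b$ with values in a Euclidean space,
$$\mathbb E\big[|(\tilde P-\bar P)b|^2\mid\mathcal F_1\big]\le C\delta\big\{(\bar P|b|)^2+\mu^2(\bar P|b|^4)^{1/2}\big\}. \tag{B.7}$$
For scalar $b\ge0$, let $t=(\bar Pb^4)^{1/4}$. Apply (B.5), after rescaling, to $\min(b,t/\mu)$. Apply (B.6) to the remainder, whose second moment is at most $\mu^2t^2$. This proves (B.7) for $b\ge0$. Splitting into positive and negative parts proves it for real $b$.

For vector $b$, apply the scalar case to $\langle g,b\rangle$ and average over an independent standard Gaussian vector $g$. Minkowski's inequality gives $\mathbb E_g(\bar P|\langle g,b\rangle|)^2\le(\bar P|b|)^2$. Jensen's inequality gives $\mathbb E_g(\bar P\langle g,b\rangle^4)^{1/2}\le(3\bar P|b|^4)^{1/2}$. This proves (B.7).

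**Step 2. An entropy square function.** Under $P$, the process $N_\tau=\Gamma_\tau(\bar H_\tau)+\eta$ is a martingale in $[\eta,1+\eta]$. For a history $h$ of length $\tau$, define
$$f^h(z)=\Gamma_{\tau+1}(h,\Theta_\tau\phi_\tau(h)+B_\tau z)+\eta,\qquad e_\tau(h)=\mathcal E(f^h),\qquad\mathcal S^2=\sum_\tau e_\tau(\bar H_\tau).$$
The entropies telescope:
$$\mathbb E\Big[\sum_\tau\operatorname{Ent}f^{\bar H_\tau}\Bigm|X_1\Big]=\mathbb E\Big[N_{T+1}\log\frac{N_{T+1}}{N_1}\Bigm|X_1\Big]\le2LN_1 .$$
Doob's maximal inequality gives
$$\mathbb E[\max_\tau N_\tau\mid X_1]\le N_1+\int_{N_1}^{1+\eta}\frac{N_1}{x}\,dx\le3LN_1 .$$
Since $\mathcal S^2\le\max_\tau N_\tau\cdot\sum_\tau\operatorname{Ent}f^{\bar H_\tau}$, Cauchy–Schwarz yields $\mathbb E[\mathcal S\mid X_1]\le3LN_1$.

By (A.1), $\mathbb E[\sum_{j\ge\tau}e_j\mid\bar H_\tau]\le\operatorname{Var}(Y\mid\bar H_\tau)\le1/4$. Therefore $\mathbb E\mathcal S^4\le2\,\mathbb E\sum_\tau e_\tau\sum_{j\ge\tau}e_j\le1$.

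Now suppose $|b|\le\mathcal S$. Then
$$\mathbb E(\bar P|b|)^2\le CL^2(\mu^2+v),\qquad \mathbb E|(\bar P-P)b|^2\le\frac{9L^2\,\mathbb EN_1^2}{n}\le CL^2\Big(v+\frac{\mu^2}n\Big).$$
Combining these with (B.7) and $1/n\le\delta$, we obtain
$$|Pb|\le6L\mu,\qquad\mathbb E|(\tilde P-P)b|^2\le CL^2\sigma^2 . \tag{B.8}$$

**Step 3. Hermite coefficients.** Write
$$f^h(z)=\mathbb Ef^h+g_\tau(h)^\top z+\tfrac12\langle K_\tau(h),zz^\top-I\rangle+f^h_{\ge3}(z),$$
where $g_\tau(h)=\mathbb E[f^h(Z)Z]$ and $K_\tau(h)=\mathbb E[f^h(Z)(ZZ^\top-I)]$. Then $A_\tau=P[\phi_\tau g_\tau^\top]$ and $D_\tau=PK_\tau$. Lemma A.1 gives $|g_\tau|^2\le Ce_\tau$ and $|K_\tau|^2\le CLe_\tau$.

Define the $\mathcal F_\tau$-measurable quantities
$$\tilde A_\tau=\tilde P[\phi_\tau g_\tau^\top],\qquad\tilde D_\tau=\tilde PK_\tau,\qquad t_\tau=\tilde P\sqrt{e_\tau}.$$
Apply (B.8), after rescaling, to the stacked vectors $(\phi_\tau g_\tau^\top)_\tau$, $(K_\tau)_\tau$ and $(\sqrt{e_\tau})_\tau$. This gives
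$$\begin{aligned}
\sum_\tau\mathbb E|\tilde A_\tau-A_\tau|^2&\le C\kappa L^2\sigma^2,&\qquad \sum_\tau|A_\tau|^2&\le C\kappa L^2\mu^2,\\
\sum_\tau\mathbb E|\tilde D_\tau-D_\tau|^2&\le CL^3\sigma^2,&\qquad \sum_\tau\mathbb Et_\tau^2&\le CL^2(\mu^2+\sigma^2).
\end{aligned}\tag{B.9}$$

**Step 4. The remainder.** We have $\tilde\mu-\hat\nu\Gamma_1=\sum_\tau\Delta_\tau$, where $\Delta_\tau=\tilde P\Gamma_{\tau+1}-\tilde P\Gamma_\tau$. With $\mathbf Z$ the period-$\tau$ noise matrix, we also have $m^{-1}\sum_i\psi_i=\sum_\tau\Lambda_\tau$, where
$$\Lambda_\tau=\frac1m\langle\Phi A_\tau,\mathbf Z\rangle+\frac12\Big\langle D_\tau,\frac{\mathbf Z^\top\mathbf Z}m-I\Big\rangle .$$
On $\Omega$, the remainder $R$ equals $\sum_\tau1_{\Omega_\tau}(\Delta_\tau-\Lambda_\tau)$. These summands are martingale differences, so it suffices to add their second moments.

Condition on $\mathcal F_\tau$ and work on $\Omega_\tau$. There, $\Delta_\tau$ is the average of $f^h(\mathbf Z^\top u)-\mathbb Ef^h$ over $h\sim\tilde P$ and $\omega$. We compare it with $\Lambda_\tau$ degree by degree.

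*Degree one.* The contribution to $\Delta_\tau$ is $m^{-1}\langle\Phi\hat M_\tau^{-1}\tilde A_\tau,\mathbf Z\rangle$. Its difference from the first term of $\Lambda_\tau$ has variance
$$\frac1m\big|\hat M_\tau^{-1/2}(\tilde A_\tau-\hat M_\tau A_\tau)\big|^2\le\frac4m\big\{|\tilde A_\tau-A_\tau|^2+|(\hat M_\tau-I)A_\tau|^2\big\}.$$
Unconditionally, independence of the units gives $\mathbb E|(\hat M_\tau-I)A_\tau|^2\le\kappa|A_\tau|^2/m$.

*Degree two.* Let $\Pi$ be the projection onto $\ker\Phi^\top$, and put
$$U(h)=\mathbb E_\omega uu^\top=aa^\top+(1-|a|^2)\Pi/q .$$
This matrix has trace one, so
$$|U-I/m|^2=|U|^2-\frac1m\le\lambda^2+\frac k{qm}\le2\lambda^2 .$$
The contribution to $\Delta_\tau$ is $\frac12\tilde P\langle K_\tau,\mathbf Z^\top U\mathbf Z-I\rangle$. Its difference from the second term of $\Lambda_\tau$ is a centered Gaussian quadratic form, with variance
$$\tfrac12\big|\tilde P[K_\tau\otimes U]-D_\tau\otimes I/m\big|^2\le\frac{|\tilde D_\tau-D_\tau|^2}m+CL\lambda^2t_\tau^2 .$$
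Note that $L\lambda^2\le4\gamma\delta$.

*Higher degrees.* The second moment of the remaining contribution is
$$\mathbb E\big[f^{\bar\xi_\tau}_{\ge3}(Z)\,f^{\bar\xi'_\tau}_{\ge3}(Z')\bigm|\mathcal F_\tau\big].$$
The two histories are independent given $\mathcal F_\tau$. By Mehler's formula, Cauchy–Schwarz and (B.3), this is at most $C\gamma\delta\,t_\tau^2$.

Summing these bounds over $\tau$ and using (B.9),
$$\mathbb E[R^21_\Omega]\le C\Big\{\frac{\kappa+L}mL^2\sigma^2+\frac{\kappa^2L^2\mu^2}{m^2}+\gamma\delta L^2(\mu^2+\sigma^2)\Big\}\le CL\delta\sigma^2 .$$
The last step uses $\gamma L^2=L\delta$, $\kappa L/m\le\delta$ and $\delta\mu^2\le\sigma^2$.

**Step 5. Efficiency.** The transition scores span the functions $\phi_\tau^\top AZ_\tau$ and $\langle D,Z_\tau Z_\tau^\top-I\rangle$, with $A$ arbitrary and $D$ symmetric. These are orthogonal across periods and degrees, and orthogonal to all functions of $X_1$. The formula for $\psi$ is the projection of $Y$ onto their span. Hence $V\le\mathbb E\operatorname{Var}(Y\mid X_1)$, and the linear part has variance $s^2$.

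The derivative of $\mu$ along a transition score $S$ is $\mathbb E[YS]=\mathbb E[\psi S]$. Along a baseline score $S_0$, it is $\mathbb E[\Gamma_1S_0]$. The linear part therefore lies in the closed span of the sample scores, and its covariance with each score is the corresponding derivative of $\mu$. So its variance is the Cramér–Rao bound. ∎

### B.5 Proof of Corollary 5

Take $M_\tau=I$. Given the past, the $\tau$-th summand of $\psi$ is a centered Gaussian polynomial of degree at most two. Its conditional variance is $b_\tau=|A_\tau^\top\phi_\tau|^2+\frac12|D_\tau|^2$, and its conditional fourth moment is at most $Cb_\tau^2$.

We have $\sum_\tau b_\tau\le\kappa V$ and $\mathbb E\sum_\tau b_\tau=V$. The Burkholder–Rosenthal inequality gives
$$\mathbb E\psi^4\le C\,\mathbb E\Big(\sum_\tau b_\tau\Big)^2\le C\kappa V^2 .$$
Since $\beta\to0$ forces $\kappa/m\to0$, we get $m^{-3}\mathbb E\psi^4=o(s^4)$. Together with the assumption on $\Gamma_1$, this is Lyapunov's condition for the linear part, which is a sum over independent units. Theorem 4 gives $R=o_p(s)$. ∎

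### B.6 Proof of Theorem 6

Put $L_0=\log(1/\mu_0)$. The upper bound follows from Theorem 3 with $v=0$, because $L\le CL_0$ and $\log k\le\log\kappa\le L_0$.

For the lower bound, it suffices to prove each of the three terms separately. All examples have $d=k=1$. Unused periods have a constant feature and a fixed kernel.

Let $\Psi(z)=\Pr(N(0,1)>z)$. The normal hazard rate at $x$ is at least $x$. So for $z\ge2$,
$$\Psi(z-6\epsilon/z)\ge e^{3\epsilon}\Psi(z)>\frac{1+\epsilon}{1-\epsilon}\Psi(z).$$
An estimator that is $\epsilon$-accurate at two means in this ratio distinguishes them with both error probabilities at most $0.1$. By Pinsker's inequality, the Kullback–Leibler divergence between the two sample laws must then be at least $1$.

**Step 1. An unknown variance.** Take $\phi_1=1$ and $F=1\{H_2>z\}$, where $\Psi(z)=\mu_0$. Then $z\ge2$ and $z^2\asymp L_0$. Compare centered kernels with standard deviations $1$ and $(1-6\epsilon/z^2)^{-1}$. The means are $\Psi(z)$ and $\Psi(z-6\epsilon/z)$, and the divergence is at most $Cm\epsilon^2/z^4$. Hence $m\ge cL_0^2/\epsilon^2$.

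**Step 2. An unknown mean.** Take $\phi_1=X_1\sim\mathrm{Bernoulli}(1/\kappa)$, whose leverage is at most $\kappa$. Let $B_1=1$ and $F=X_1\,1\{H_2>z\}$, where $\Psi(z)=\kappa\mu_0$. Again $z\ge2$ and $z^2\asymp L_0$. Compare $\Theta_1=0$ with $\Theta_1=6\epsilon/z$. The divergence is $18m\epsilon^2/(\kappa z^2)$, so $m\ge c\kappa L_0/\epsilon^2$.

**Step 3. An unobserved period.** With probability $3\mu_0$, the baseline is a special symbol $*$. Otherwise it consists of $T$ independent $\mathrm{Bernoulli}(1/\kappa)$ bits. Let $\phi_\tau$ equal $1$ for the special symbol and the $\tau$-th bit otherwise. Then $M_\tau\ge1/\kappa$, so Assumption 3 holds.

Let $B_\tau=1$, draw $\Theta_\tau=\pm b$ with independent fair signs, and set
$$F=\tfrac12\,1\{X_1=*\}\Big(1+1\Big\{\prod_\tau H_{\tau+1}>0\Big\}\Big).$$
Always $\mu\ge\mu_0$. For large $b$, the mean is arbitrarily close to $3\mu_0$ or to $3\mu_0/2$, according to the product of the signs. A $\frac14$-accurate estimator therefore recovers this product with probability at least $0.9$.

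Suppose $m\le(\kappa/4)\log T$. The sample contains the special symbol with probability at most $3\mu_0m<0.01$. Given that it does not, all $m$ features vanish in a given period with probability $(1-1/\kappa)^m\ge T^{-1/2}$, independently across periods. Thus, with probability at least $0.99(1-e^{-\sqrt T})>0.7$, some sign has no effect on the data. On that event the product is uniform given the data, so every estimator errs with probability at least $0.35$. This is a contradiction. ∎

### B.7 Proof of Proposition 7

We use the moment-matching priors of Cai and Low (2011, Lemma 1). For every even $J$, there are two laws on $[-1,1]$ whose moments agree up to order $J$ and whose first absolute moments differ by at least $c_1/J$, for an absolute constant $c_1>0$. Draw the $U_\tau$ independently from one of these laws, and set $\theta_\tau=U_\tau/\sqrt m$.

If no sampled unit has $X_1=1$, the sufficient statistics are independent variables $U_\tau+N(0,1)$. Relative to $N(0,1)$, each has density $\sum_j\mathbb E[U^j]\,\mathrm{He}_j/j!$, where $\mathrm{He}_j$ is the $j$-th Hermite polynomial. By Cauchy–Schwarz, the total variation distance between the two mixtures is at most $(\sum_{j>J}1/j!)^{1/2}$ per period. Choose $J\le C\log T$ so that this is at most $1/(10T)$. For small $c$, the two laws of the full data are then within $0.1+3\mu_0m\le0.2$ in total variation.

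The two prior means of $\sum_\tau|\theta_\tau|$ differ by at least $c_1T/(J\sqrt m)$. For small $c$, this exceeds any prescribed multiple of $\sqrt T$. Each prior standard deviation is at most $\sqrt T$. Let $t$ be the midpoint of the two means, and set
$$F=\tfrac12X_1\Big(1+1\Big\{\sum_\tau H_{\tau+1}>t\Big\}\Big).$$
Given $X_1=1$, the sum is $N(\sum_\tau|\theta_\tau|,T)$. By Chebyshev's inequality, with prior probability at least $0.99$, the mean $\mu$ is within one percent of $3\mu_0$ under one prior and of $3\mu_0/2$ under the other. A uniformly $\frac14$-accurate estimator would distinguish the priors with both error probabilities at most $0.11$. This contradicts the total variation bound. ∎
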